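\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{On the Effect of Time Preferences on Learning in Congestion Games: Convergence or Arbitrary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Time Preferences and Learning in Congestion Games}
\institute{}
\maketitle

\begin{abstract}
A population of identical agents repeatedly performs actions that share congestible resources. Each agent values an action by the discounted reward of repeating it at the current delays, and the population drifts towards better actions. We determine for which convex, continuously differentiable discount functions this process always approaches equilibrium.

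If the discount function is an exact \emph{power law}, or is not summable, so that agents compare average rewards, then every nondegenerate game has a concave potential. The projection, best response and (from full support) replicator dynamics converge to the set of equilibria. For \emph{every other} discount function, including exponential discounting at any rate, the projection and replicator dynamics are universal. Every smooth flow on a closed $d$-dimensional manifold occurs, up to an arbitrarily small $C^1$ error and a change of time scale, on an attracting manifold of a game with $2d+2$ actions and smooth nondecreasing delays. This manifold attracts all but an arbitrarily small fraction of initial states. If the flow has no rest point, the game also has a unique equilibrium, which is locally stable. With load-dependent execution times and one shared fluid queue, four actions suffice for a Smale horseshoe. Finally, under exponential discounting we find the exact price of anarchy with shared resources, and show that it also bounds the time-average loss of replicator learning.
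\end{abstract}

\section{Introduction}

Couriers, drivers and crowd workers choose among jobs again and again, and each choice slows down the others. An equilibrium of such a system is a useful prediction if agents can find it by trial and error. In one-shot nonatomic congestion games they can: the game has a potential, and the standard continuous-time learning dynamics climb it \cite{sandholm}. We ask which time preferences preserve this property when congestion acts by delaying rewards.

The question comes from Li, Dimakis and Courcoubetis \cite{ldc}, who introduced discounting into a game where a fixed mass of agents circulates through congested actions. For independent resources they obtain a stable population game. For two actions that share one resource, they show that all equilibria are stable without discounting and that exponential discounting can create an unstable one. They leave learning in more general models open. With two actions the state space is an interval, so learning still converges in their example.

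Other work on such games also points towards convergence. Without discounting, Courcoubetis and Dimakis \cite{cd} characterize equilibria by a concave program, and remark that best responses coupled with queue dynamics act as a primal-dual algorithm for it. In a different discounted model, ride-hailing on three locations, Li, Wang and Courcoubetis \cite{lwc} prove by planar methods that best response dynamics converge once ties are broken lexicographically. We show that with shared resources, convergence is confined to a very small class of time preferences. The following example contains the reason.

\textbf{A city-wide slowdown.} Suppose that traffic lengthens every delivery job by one percent. For a courier who discounts by a power law, or not at all, every job loses the same fraction of its value, and her ranking is unchanged. For an exponential discounter long jobs lose a larger fraction than short ones, so the slowdown pushes her towards short jobs. The slowdown in turn depends on what the other couriers do. This feedback loop carries a single number, but we will see that it can produce any dynamics.

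Throughout, discount functions are convex and $C^1$, and agents compare the values of repeating each action at the current delays, as in the learning model of \cite{ldc}. The results are the following.
\begin{itemize}
\item If the discount function is a power law or is not summable, every nondegenerate game has a concave potential, and learning converges globally to the set of equilibria (Theorem~\ref{thm:conv}). The numbers of actions and resources are arbitrary.
\item For every other discount function, any smooth flow on a closed $d$-manifold is approximated in $C^1$ by the projection and replicator dynamics of a game with $2d+2$ actions and smooth delays, on a manifold that attracts nearly all initial states (Theorem~\ref{thm:univ}). For example, a game with eight actions can have a unique, locally stable equilibrium while $99\%$ of initial states approach a chaotic attractor. This happens at every exponential rate $\beta>0$, with all sojourn times between $1$ and $2$.
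\item For the same discount functions, horseshoes already occur with four actions that have load-dependent execution times and share one fluid queue (Theorem~\ref{thm:queue}).
\item Under exponential discounting the price of anarchy (PoA) with shared resources is exactly $2\chi$, where $\chi$ is the characteristic number of \cite{ldc}. The bound also holds for time averages of replicator learning from full support (Proposition~\ref{prop:poa}).
\end{itemize}

Chaos in congestion games is known to arise from large learning steps in discrete time \cite{ppp,cfmp}; here time is continuous. Universality theorems go back to Smale's for competing species \cite{smale}. The closest one for games is due to Andrade, Frongillo and Piliouras \cite{afp}, who approximate any flow over a finite horizon by replicator dynamics, with a payoff matrix of unrestricted form and size. Our payoffs come from nondecreasing delays, the number of actions depends only on $d$, and the realizing manifold is invariant and attracting. The idea that one scalar feedback can make a simple system universal appears in \cite{fp} for parabolic equations and in \cite{mjs} for neural circuits. The new point is that congestion supplies such a feedback, and that time preferences decide whether agents respond to it.

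Section~\ref{sec:model} sets up the game and the dynamics. Sections~\ref{sec:power} and~\ref{sec:other} treat the two sides of the classification, Section~\ref{sec:poa} treats efficiency, and Section~\ref{sec:concl} lists what remains open. Complete proofs are in the appendices.

\section{Game Model}\label{sec:model}

A mass $m$ of nonatomic agents chooses among actions $1,\dots,n$. Action $i$ pays $r_i>0$ at the end of its \emph{sojourn time} $\tau_i$, and the agent then starts again. The state is the mass distribution $\mu\in\cU=\{\mu\in\R^n_+:\sum_i\mu_i=m\}$. We write $\one$ for the all-ones vector and $\one_i$ for the $i$th coordinate vector.

\subsection{Sojourn Times}

Action $i$ has a base time $t_i>0$ and uses $\gamma_{li}\ge0$ units of each of finitely many resources $l$. Resource $l$ has a continuous nondecreasing \emph{delay function} $c_l:\R_+\to\R_+$ and a \emph{capacity} $b_l\in(0,\infty]$. Given $\mu$, the action rates $x$, waiting times $w\ge0$ and sojourn times $\tau$ solve
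\begin{equation}\label{eq:model}
\begin{gathered}
\tau_i=t_i+\sum_l\gamma_{li}\big(c_l(\gamma_l\cdot x)+w_l\big),\qquad \mu_i=x_i\tau_i,\\
\gamma_l\cdot x\le b_l,\qquad w_l=0\ \text{ if }\ \gamma_l\cdot x<b_l .
\end{gathered}
\end{equation}
The second equation is Little's law. Resources with $b_l=\infty$ are those of an ordinary congestion game. A resource with $c_l=0$ and $b_l<\infty$ is a \emph{fluid queue}. A delay function used by only one action gives that action a load-dependent execution time. Thus \eqref{eq:model} contains both the parallel and the shared resource models of \cite{ldc}.

\begin{assumption}[Nondegeneracy]\label{as:nd}
For each $\mu\in\cU$, system \eqref{eq:model} determines $\tau$ uniquely.
\end{assumption}

\begin{lemma}\label{lem:model}
System \eqref{eq:model} has a solution for every $\mu\ge0$, and $x$ is unique. Assumption~\ref{as:nd} holds if at most one capacity is finite, and in general for almost all values of the finite capacities. It implies that $x$ and $\tau$ are continuous on $\cU$.
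\end{lemma}

All games below satisfy Assumption~\ref{as:nd}.

\subsection{Payoffs and Equilibria}

A reward $r$ received at time $t$ is worth $rD(t)$.

\begin{assumption}\label{as:D}
The discount function $D:(0,\infty)\to(0,\infty)$ is nonincreasing, convex and $C^1$.
\end{assumption}

Call $D$ \emph{summable} if $\int_1^\infty D<\infty$, and a \emph{power law} if $D(t)=ct^{-\alpha}$. The payoff of action $i$ is the value of repeating it forever:
\[
F_i(\mu)=r_i\,f(\tau_i(\mu)),\qquad
f(\tau)=\begin{cases}\sum_{k\ge1}D(k\tau)&\text{if $D$ is summable,}\\ 1/\tau&\text{otherwise.}\end{cases}
\]
The second line is the convention of \cite{ldc} for divergent sums: the utility collected by time $\theta$ is asymptotic to $(r_i/\tau_i)\int_1^\theta D$. It includes the case of no discounting.

A state $\mu$ is an \emph{equilibrium} if every action in its support maximizes $F_i(\mu)$. For exponential discounting and for power laws with $\alpha\le1$, this is the condition that characterizes stationary equilibria in \cite[Theorems 1 and 2]{ldc}. For other $D$, a plan that switches actions may beat every repeated action; our agents do not consider such plans.

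\begin{lemma}\label{lem:f}
The function $f$ is $C^1$ with $f'<0$. Its elasticity $e(\tau)=-\tau f'(\tau)/f(\tau)$ is constant if and only if $D$ is a power law or is not summable.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}. For $D(t)=\exp(-\beta t)$ the elasticity $\beta\tau/(1-\exp(-\beta\tau))$ is strictly increasing. Note also that $(1+t)^{-\alpha}$ with $\alpha>1$ is summable and is not a power law.

\subsection{Learning Dynamics}

Let $\bar F=\mu\cdot F/m$. We consider three standard dynamics.
\begin{itemize}
\item \emph{Projection:} $\dot\mu_i=F_i-\lambda$ if $\mu_i>0$ and $\dot\mu_i=(F_i-\lambda)^+$ if $\mu_i=0$, where $\lambda$ is chosen so that $\sum_i\dot\mu_i=0$.
\item \emph{Replicator:} $\dot\mu_i=\mu_i(F_i-\bar F)$. We always start it from a state of full support.
\item \emph{Best response:} $\dot\mu=\nu-\mu$, where $\nu\in\cU$ is supported on actions of maximal payoff.
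\end{itemize}
Trajectories are absolutely continuous and satisfy these equations at almost every time. As in \cite{ldc}, sojourn times adjust to $\mu$ instantly.

\section{Power Law Discounting}\label{sec:power}

Extend each $c_l$ by $c_l(0)$ to negative arguments, and define a convex function on $\R^n$ by
\[
\cC(x)=\sum_it_ix_i+\sum_l\int_0^{\gamma_l\cdot x}c_l(y)\,dy
\]
if $\gamma_l\cdot x\le b_l$ for all $l$, and $\cC(x)=\infty$ otherwise. Then \eqref{eq:model} says that $\tau\in\partial\cC(x)$ and $\mu_i=x_i\tau_i$.

\begin{theorem}\label{thm:conv}
Let $D$ be a power law or not summable, so that the elasticity is a constant $\alpha>0$. In every game the function
\[
\Pi(\mu)=\frac1\alpha\sum_i\mu_i\log F_i(\mu)-\cC(x(\mu))
\]
is concave on $\cU$. Its maximizers are the equilibria, and they all have the same sojourn times. Every trajectory of the three dynamics converges to the set of equilibria.
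\end{theorem}

\emph{Sketch of Proof}: Little's law makes $\log\tau$ the gradient of a convex function of $\mu$. Under a power law, $\log F$ is therefore a gradient too. Each of the dynamics moves mass from lower to higher payoffs, and so from lower to higher log-payoffs. The full proof is in Appendix~\ref{app:conv}.\qed

The potential $\Pi$ is related to the program in rates of \cite{cd} in the way that Shmyrev's program for Fisher markets \cite{shmyrev} is related to that of Eisenberg and Gale. Similar entropy functions are used for closed queueing networks without choice \cite{adw}.

\section{All Other Types of Discounting}\label{sec:other}

In this section $D$ is summable and not a power law. Let $J$ be an open interval on which the elasticity is not constant. Under exponential discounting $J$ can be any open interval in $(0,\infty)$.

\subsection{A Common Slowdown as a Control}

Choose $\tau^0_1,\dots,\tau^0_n\in J$ whose elasticities $e_i=e(\tau^0_i)$ are distinct and satisfy $\max e_i<2\min e_i$. Put $m=n$ and $r_i=1/f(\tau_i^0)$. Let $T=\{u:\one\cdot u=0\}$, let $P$ be the orthogonal projection onto $T$, and set
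\[
E=\operatorname{diag}(e_i),\qquad S=PEP,\qquad B=-PE\one,\qquad k=n-1 .
\]
We first show that congestion can slow all actions by a common factor that depends on the state in an arbitrary way.

\begin{proposition}\label{prop:fb}
Let $h:T\to\R$ be smooth with compact support. There are $\delta_j\downarrow0$ and games $\mathcal G_j$, with $n$ actions, smooth delay functions, no finite capacities and all sojourn times in $J$, whose rescaled payoffs $\hat F^j(u)=\delta_j^{-3}\big(F(\one+\delta_ju)-\one\big)$ satisfy:
\begin{enumerate}
\item[(i)] $\hat F^j(u)\to-E\big(u+h(u)\one\big)$ in $C^1$ on compact subsets of $T$;
\item[(ii)] $|\hat F^j(u)+Eu|\le C+o(1)|u|$ uniformly over $\one+\delta_ju\in\cU$, with $C$ independent of $j$.
\end{enumerate}
\end{proposition}

\emph{Sketch of Proof}: Consider a resource that all actions use almost in proportion to their sojourn times. Its load measures one linear function of $u$, and its delay slows all actions by almost the same factor. Sums of such ridge functions approximate $h$. See Appendix~\ref{app:fb}.\qed

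In the interior of $\cU$ the projection and replicator dynamics read $\dot\mu=Q(\mu)F$, with $Q=P$ and $Q=\operatorname{diag}(\mu)-\mu\mu^\top/n$ respectively. In both cases $Q(\mu)\one=0$ and $Q(\one)=P$. In the variable $u$ and the time $\delta_j^2t$, their vector fields are therefore
\begin{equation}\label{eq:limit}
Y_j(u)=Q(\one+\delta_ju)\hat F^j(u)\ \longrightarrow\ Y(u)=-Su+h(u)B,
\end{equation}
with $C^1$ convergence on compact sets. Equal elasticities would give $B=0$. Distinct elasticities make the system controllable by $h$, which yields the classical companion form.

\begin{lemma}\label{lem:comp}
On $T$, the matrix $S$ has simple eigenvalues $0<\sigma_1<\dots<\sigma_k$. There are $\ell\in T$ and a linear isomorphism $R:T\to\R^k$ such that, for $\xi=Ru$ and every $h\in\R$,
\[
R(-Su+hB)=(\xi_2,\dots,\xi_k,\ h+\ell\cdot u).
\]
\end{lemma}

The proof is in Appendix~\ref{app:fb}. Taking $h(u)=G(Ru)-\ell\cdot u$ turns \eqref{eq:limit} into the scalar equation $y^{(k)}=G(y,\dot y,\dots,y^{(k-1)})$, where $G$ can be any smooth function on a given compact set.

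\subsection{Arbitrary Attractors}

\begin{theorem}\label{thm:univ}
Let $D$ be summable and not a power law. Let $X$ be a smooth vector field on a closed manifold $M$ of dimension $d\ge1$, and let $\eta>0$. There is a game with $2d+2$ actions, smooth nondecreasing delay functions, no finite capacities and all sojourn times in $J$, in which the following hold for both the projection and the replicator dynamics.
\begin{enumerate}
\item[(a)] There is a $C^1$ embedding $\iota$ of $M$ in the interior of $\cU$ whose image is invariant and exponentially attracting. The vector field on $\iota(M)$, pulled back to $M$ and multiplied by a positive constant, is within $\eta$ of $X$ in $C^1$.
\item[(b)] The initial states that converge to $\iota(M)$ fill at least a fraction $1-\eta$ of the volume of $\cU$.
\item[(c)] If $X$ has no zeros, the game has exactly one equilibrium. It is locally asymptotically stable and does not lie on $\iota(M)$.
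\end{enumerate}
\end{theorem}

\emph{Sketch of Proof}: Takens' theorem embeds a perturbation of $X$ in a scalar equation of order $2d+1$. We choose $G$ near the embedded manifold so that it attracts. Almost all trajectories from far away arrive along the two slowest eigendirections $\pm v_1$ of $S$, so for (b) it is enough to steer two curves into the basin. The full proof is in Appendix~\ref{app:univ}.\qed

Any property of $X$ that survives $C^1$ perturbation occurs exactly. Rotation of the circle gives a limit cycle with four actions. The geodesic flow of a closed hyperbolic surface is a structurally stable Anosov flow with $d=3$, and it gives the eight-action example of the introduction. Together with Theorem~\ref{thm:conv} we obtain the classification.

\begin{corollary}
Under Assumption~\ref{as:D}, the projection dynamics converge to the set of equilibria in every nondegenerate game if and only if $D$ is a power law or is not summable. The same holds for the replicator dynamics.
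\end{corollary}

\subsection{Four Actions and One Shared Queue}

Theorem~\ref{thm:univ} uses many shared resources. A \emph{one-queue game} uses only the ingredients of \cite{ldc}: each action has an execution time that increases with its own rate, and all actions share a single fluid queue.

\begin{theorem}\label{thm:queue}
Let $D$ be summable and not a power law, let $g:\R\to\R$ be smooth, and let $\kappa_1,\dots,\kappa_{k-1}\in\R$. There are one-queue games with $k+1$ actions whose projection and replicator dynamics, after affine changes of coordinates and constant changes of time scale, converge in $C^1$ on compact sets to
\begin{equation}\label{eq:lure}
y^{(k)}=g(y)+\kappa_1\dot y+\dots+\kappa_{k-1}y^{(k-1)} .
\end{equation}
In particular, both dynamics have a Smale horseshoe in some one-queue game with four actions.
\end{theorem}

The proof is in Appendix~\ref{app:queue}. The last sentence uses Wilczak's computer-assisted theorem on the Michelson equation \cite{wilczak}; nothing else in this paper depends on it. A planar flow has no horseshoe, so three actions would not suffice.

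\section{Price of Anarchy}\label{sec:poa}

Let $D(t)=\exp(-\beta t)$. Following \cite{ldc}, the social welfare is $\mathrm{SW}(\mu)=r\cdot x(\mu)$, the optimum $\mathrm{SW}^*$ is its supremum over distributions of mass at most $m$, and the characteristic number is
\[
\chi=\max_{i}\max_{\mu\in\cU}\frac{\exp(\beta\tau_i(\mu))-1}{\beta\tau_i(\mu)} .
\]
For rate-monotone sojourn times the PoA is $\chi+1$ \cite{ldc}. Shared resources raise it to $2\chi$.

\begin{proposition}\label{prop:poa}
Every equilibrium has $\mathrm{SW}\ge\mathrm{SW}^*/(2\chi)$, and for each value $\chi>1$ the factor $2\chi$ is best possible. Every replicator trajectory satisfies
\[
\liminf_{\theta\to\infty}\frac1\theta\int_0^\theta\mathrm{SW}(\mu(t))\,dt\ \ge\ \frac{\mathrm{SW}^*}{2\chi}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:poa}. For games with sojourn times in $(1,2)$, the guarantee tends to the undiscounted factor $2$ of \cite{cd} as $\beta\to0$. Theorem~\ref{thm:univ} applies to this same class for every $\beta>0$. Slight impatience therefore barely changes the efficiency guarantee, although it removes the guarantee of convergence.

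\section{Conclusions}\label{sec:concl}

Learning converges in all games of this model exactly when a proportional slowdown leaves the ranking of actions unchanged. Otherwise it can approximate any flow, and even a unique, locally stable equilibrium may attract almost no initial states.

Our negative results are worst-case. The games depend on $D$, their attractors are small and slow, and in Theorem~\ref{thm:univ} the number of resources depends on $X$ and $\eta$. We do not know how common nonconvergence is for realistic parameters. We also leave open whether one-queue games approximate every flow, whether best response dynamics are universal, and what happens when queues and choices adjust on the same time scale.

\begin{thebibliography}{99}
\bibitem{afp} Andrade, G.P., Frongillo, R., Piliouras, G.: Learning in matrix games can be arbitrarily complex. In: COLT (2021). arXiv:2103.03405
\bibitem{adw} Anselmi, J., D'Auria, B., Walton, N.: Closed queueing networks under congestion: non-bottleneck independence and bottleneck convergence. arXiv:1207.0382
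\bibitem{cfmp} Chotibut, T., Falniowski, F., Misiurewicz, M., Piliouras, G.: The route to chaos in routing games: when is price of anarchy too optimistic? In: NeurIPS (2020)
\bibitem{cd} Courcoubetis, C., Dimakis, A.: Closed non-atomic resource allocation games. arXiv:2007.08318 (2020)
\bibitem{fenichel} Fenichel, N.: Persistence and smoothness of invariant manifolds for flows. Indiana Univ. Math. J. 21 (1971)
\bibitem{fp} Fiedler, B., Pol\'a\v{c}ik, P.: Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. Proc. Roy. Soc. Edinburgh A 115 (1990)
\bibitem{gg} Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer (1973)
\bibitem{hps} Hirsch, M.W., Pugh, C.C., Shub, M.: Invariant Manifolds. Lecture Notes in Math. 583, Springer (1977)
\bibitem{kleinman} Kleinman, D.L.: An easy way to stabilize a linear constant system. IEEE Trans. Automat. Control 15 (1970)
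\bibitem{ldc} Li, Y., Dimakis, A., Courcoubetis, C.A.: On the effect of time preferences on the price of anarchy. arXiv:2504.20774 (2025)
\bibitem{lwc} Li, Y., Wang, M., Courcoubetis, C.: Myopic best-response dynamics in ride-hailing mean-field games: convergence, multiplicity, and uniqueness. arXiv:2612.10945 (2026)
\bibitem{mjs} Maass, W., Joshi, P., Sontag, E.D.: Computational aspects of feedback in neural circuits. PLoS Comput. Biol. 3 (2007)
\bibitem{ppp} Palaiopanos, G., Panageas, I., Piliouras, G.: Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. In: NeurIPS (2017)
\bibitem{sandholm} Sandholm, W.H.: Potential games with continuous player sets. J. Econ. Theory 97 (2001)
\bibitem{shilnikov} Shilnikov, L.P.: A contribution to the problem of the structure of an extended neighborhood of a rough equilibrium state of saddle-focus type. Math. USSR Sbornik 10 (1970)
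\bibitem{sstc} Shilnikov, L.P., Shilnikov, A.L., Turaev, D.V., Chua, L.O.: Methods of Qualitative Theory in Nonlinear Dynamics, Part I. World Scientific (1998)
\bibitem{shmyrev} Shmyrev, V.I.: An algorithm for finding equilibrium in the linear exchange model with fixed budgets. J. Appl. Ind. Math. 3 (2009)
\bibitem{smale} Smale, S.: On the differential equations of species in competition. J. Math. Biol. 3 (1976)
\bibitem{takens} Takens, F.: Detecting strange attractors in turbulence. In: Lecture Notes in Math. 898, Springer (1981)
\bibitem{wilczak} Wilczak, D.: The existence of Shilnikov homoclinic orbits in the Michelson system: a computer assisted proof. Found. Comput. Math. 6 (2006)
\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:model} and \ref{lem:f}}\label{app:basic}

\textbf{Lemma \ref{lem:model}.} As in \cite{cd,ldc}, maximize $\sum_{\mu_i>0}\mu_i\log x_i-\cC(x)$ over $x\ge0$ vanishing off the support of $\mu$. The objective is strictly concave with compact superlevel sets, and the constraints are linear. So there is a unique maximizer, it has multipliers $w$, and the optimality conditions are \eqref{eq:model}.

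The multipliers are unique if the vectors $\gamma_l$ of the tight resources, restricted to the support of $\mu$, are linearly independent. Otherwise the capacities of these resources lie in one of finitely many proper subspaces; for a single resource this would mean $b_l=0$. Finally, solutions are bounded, since $x_i\le m/t_i$ and $w_l\le m/b_l$, and the conditions \eqref{eq:model} are closed. Uniqueness therefore gives continuity.\qed

\medskip\noindent
\textbf{Lemma \ref{lem:f}.} Only summable $D$ need an argument. Convexity then gives $D'<0$ and $k|D'(k\tau)|\le2D(k\tau/2)/\tau$. Hence the series for $f$ can be differentiated term by term, locally uniformly, and $f'<0$.

If $D$ is a power law, so is $f$. Conversely, constant elasticity means $f(\tau)=c\tau^{-\alpha}$. Since $\tau f(\tau)\le2\int_{\tau/2}^\infty D\to0$ as $\tau\to\infty$, we have $\alpha>1$. Thus $\sum_{j,k}D(jk\tau)=\sum_jf(j\tau)$ is finite, and M\"obius inversion gives $D(\tau)=c\tau^{-\alpha}/\zeta(\alpha)$.\qed

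\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\textbf{The potential.} Let $\phi_i=\alpha^{-1}\log F_i$, which is a constant minus $\log\tau_i$. Take $\mu,\mu'\in\cU$ with solutions $(x,\tau)$ and $(x',\tau')$, and put $q_i=\tau_i/\tau_i'$. Little's law gives $\tau\cdot(x'-x)=\sum_i\mu_i'(q_i-1)$. Therefore
\begin{multline}\label{eq:breg}
\Pi(\mu)+\phi(\mu)\cdot(\mu'-\mu)-\Pi(\mu')\\
=\sum_i\mu_i'(q_i-1-\log q_i)+\big[\cC(x')-\cC(x)-\tau\cdot(x'-x)\big].
\end{multline}
Both terms on the right are nonnegative. Exchanging $\mu$ and $\mu'$, we get
\begin{equation}\label{eq:sand}
\phi(\mu')\cdot(\mu'-\mu)\le\Pi(\mu')-\Pi(\mu)\le\phi(\mu)\cdot(\mu'-\mu).
\end{equation}
As $\phi$ is continuous, $\Pi$ is concave and Lipschitz, and has gradient $\phi$ along $\cU$. Its maximizers are thus the equilibria.

Suppose that \eqref{eq:breg} vanishes. Then $q_i=1$ on the support of $\mu'$, and $\tau\in\partial\cC(x')$. So $(x',\tau)$ solves \eqref{eq:model} at $\mu'$, and Assumption~\ref{as:nd} gives $\tau=\tau'$. This applies to any two equilibria, for which $0=\Pi(\mu')-\Pi(\mu)\le\phi(\mu)\cdot(\mu'-\mu)\le0$.

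\medskip\noindent
\textbf{Convergence.} For each of the dynamics there is $\lambda\in[\min F,\max F]$ with $\dot\mu_i(F_i-\lambda)\ge0$ for all $i$: take the defining $\lambda$, the mean $\bar F$, and $\max F$ respectively. Payoffs are bounded and $\sum_i\dot\mu_i=0$, so for some constant $c>0$,
\[
\frac{d\Pi}{dt}=\frac1\alpha\sum_i\dot\mu_i(\log F_i-\log\lambda)\ \ge\ c\sum_i\dot\mu_i(F_i-\lambda)=c\,F\cdot\dot\mu\ \ge\ 0 .
\]
Hence $\int_0^\infty F\cdot\dot\mu\,dt<\infty$.

The gap $\Gamma=m\max F-\mu\cdot F$ is continuous and vanishes exactly at equilibria. For best response, $F\cdot\dot\mu=\Gamma$. For projection, $F\cdot\dot\mu=|\dot\mu|^2$ and $\Gamma\le2m|\dot\mu|$. Trajectories are Lipschitz, so $\Gamma(\mu(t))$ is uniformly continuous, and in both cases it tends to $0$.

For the replicator, $F\cdot\dot\mu=\sum_i\mu_i(F_i-\bar F)^2$ tends to $0$ for the same reason. Every limit point thus has equal payoffs on its support. For two limit points with the same support, both outer terms of \eqref{eq:sand} vanish, so \eqref{eq:breg} vanishes and their payoff vectors agree. Consequently $(F,\bar F)$ takes finitely many values on the limit set. That set is connected, so $(F,\bar F)$ converges. If $F_i-\bar F$ had a positive limit, $\mu_i$ would grow without bound. Hence $\Gamma\to0$.\qed

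\section{Proofs of Proposition \ref{prop:fb} and Lemma \ref{lem:comp}}\label{app:fb}

\textbf{Ridge functions.} We first show that $h$ is a limit, in $C^1$ on compact sets, of finite sums
\begin{equation}\label{eq:ridge}
\tilde h(u)=\sum_lp_l(a_l\cdot u)-h_0,\qquad \sum_l\sup p_l+|h_0|\le C .
\end{equation}
Here the $a_l\in T$ are unit vectors, the $p_l:\R\to\R_+$ are smooth and nondecreasing, and $C$ depends only on $h$.

Write $h(u)=\int_T\hat h(\omega)\exp(\mathrm i\,\omega\cdot u)\,d\omega$. In polar coordinates,
\[
h(u)=\int_{|a|=1}q_a(a\cdot u)\,da,\qquad q_a(s)=\frac12\int_\R\hat h(\lambda a)\,|\lambda|^{k-1}\exp(\mathrm i\lambda s)\,d\lambda .
\]
The functions $q_a$ are real, uniformly bounded and smooth in $(a,s)$. The functions $\lambda|\lambda|^{k-1}\hat h(\lambda a)$ are bounded in $H^1(\R)$ uniformly in $a$. By Plancherel and Cauchy--Schwarz, $\int|q_a'|$ is therefore uniformly bounded. Put
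\[
\tilde q_a(s)=\int_0^s\big(q_a'(y)^2+(1+y^2)^{-2}\big)^{1/2}dy .
\]
Then $q_a=(q_a+\tilde q_a)-\tilde q_a$. The first term is an increasing function of $a\cdot u$ and the second, with its sign, is an increasing function of $(-a)\cdot u$. Both are smooth and uniformly bounded. Taking Riemann sums over the sphere and adding constants gives \eqref{eq:ridge}.

\medskip\noindent
\textbf{The game.} Fix $\tilde h$ and a small $\delta>0$. Say that a resource has \emph{profile} $g\in\R^n_+$ if action $i$ uses $\tau_i^0g_i$ units of it. Its load is then $g\cdot z$, where $z_i=\tau_i^0x_i$. Take base times $t_i=\tau_i^0(1-\delta^2-\delta^3h_0)$ and the following resources:
\begin{itemize}
\item for each $i$, one with profile $\one_i$ and delay $c(y)=\delta^2y$;
\item for each $l$, one with profile $g_l=\one+\delta a_l$ and delay $c_l(y)=\delta^3p_l\big((y-n)/\delta^2\big)$.
\end{itemize}
Write $\mu=\one+\delta u$ and $\tau_i=\tau^0_i(1+\delta^3s_i)$. Little's law gives $z=\one+\delta u-\delta^3\rho$, where
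\[
\rho_i=s_iz_i=s_i\,\frac{1+\delta u_i}{1+\delta^3s_i}.
\]
Since $\one\cdot u=\one\cdot a_l=0$, we have $g_l\cdot z-n=\delta^2a_l\cdot u-\delta^3g_l\cdot\rho$. So \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:s}
s_i=u_i-\delta^2\rho_i+\sum_lg_{li}\,p_l(a_l\cdot u-\delta\,g_l\cdot\rho)-h_0 .
\end{equation}

The right side is smooth in $(\delta,u,s)$ near $\delta=0$, where it equals $u_i+\tilde h(u)$ and does not depend on $s$. By the implicit function theorem and the uniqueness in Lemma~\ref{lem:model}, $s\to u+\tilde h(u)\one$ in $C^1$ on compact sets as $\delta\to0$. Since $F_i=f(\tau^0_i(1+\delta^3s_i))/f(\tau_i^0)$ and $f$ is $C^1$, it follows that $\delta^{-3}(F-\one)\to-E(u+\tilde h(u)\one)$ in the same sense.

The next estimates hold on all of $\cU$, with constants that depend on $\tilde h$ only through $C$. For small $\delta$ we have $t_i\ge\tau_i^0/2$, so $z_i\le2n$. As $u_i-\delta^2\rho_i=(z_i-1)/\delta$, equation \eqref{eq:s} gives $s=O(1/\delta)$. Hence $\delta^2\rho=O(\delta)$, and \eqref{eq:s} now gives $s-u=O(1)$. Moreover $\delta^3s=O(\delta^2)$, so all sojourn times lie in $J$, and $\delta^{-3}(F_i-1)=-(e_i+o(1))s_i$ uniformly. This is (ii). Letting $\tilde h\to h$ and choosing $\delta_j$ small enough for each $\tilde h$ gives (i).\qed

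\medskip\noindent
\textbf{Lemma \ref{lem:comp}.} On $T$ the matrix $S$ is symmetric and positive definite. Suppose $v\in T$ satisfies $Sv=\sigma v$ and $v\cdot B=0$. Then $Ev=\sigma v+c\one$ for some $c$, and $\one\cdot Ev=0$ forces $c=0$. The $e_i$ are distinct, so $v$ is a multiple of a coordinate vector, and $v\in T$ gives $v=0$.

Thus no eigenvector is orthogonal to $B$. The eigenvalues are therefore simple, and by Vandermonde's determinant the vectors $(-S)^jB$, $0\le j<k$, form a basis of $T$. Choose $a\in T$ with $a\cdot(-S)^jB$ equal to $0$ for $j<k-1$ and to $1$ for $j=k-1$. Put $(Ru)_j=a\cdot(-S)^{j-1}u$ and $\ell=(-S)^ka$. The stated identity follows directly. In the above basis $R$ is anti-triangular with ones on the antidiagonal, so it is invertible.\qed

\section{Proof of Theorem \ref{thm:univ}}\label{app:univ}

We use jet and multijet transversality \cite[Chapter II]{gg} and three further classical results.
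\begin{itemize}
\item[(T)] For a generic pair of a vector field $X$ and a function $y$ of class $C^{2d+1}$ on a closed $d$-manifold, $(y,Xy,\dots,X^{2d}y)$ is an embedding in $\R^{2d+1}$ \cite[Theorem 3]{takens}.
\item[(N)] Let $M\subset\R^k$ be a closed invariant manifold of a smooth vector field. Suppose the linearized flow contracts $\R^k/TM$ at an exponential rate exceeding every rate of contraction in $TM$. Then $M$ has a neighborhood $U$ such that every sufficiently $C^1$-close field has an invariant $C^1$ manifold, $C^1$-close to $M$, that attracts $U$ exponentially \cite{fenichel}, \cite[Theorem 4.1]{hps}.
\item[(L)] Suppose the eigenvalues at a sink of a smooth vector field are real, negative and simple. Then all trajectories in its basin, except those on an immersed hypersurface, approach it tangentially to the slowest eigenvector \cite[Chapter 2]{sstc}.
\end{itemize}
Let $k=2d+1\ge3$ and $n=k+1$. For a function $G$ on $\R^k$, write $Y_G(\xi)=(\xi_2,\dots,\xi_k,G(\xi))$. Its trajectories are the curves $(y,\dot y,\dots,y^{(k-1)})$ with $y^{(k)}=G$. Its zeros lie on the \emph{axis} $\{\xi_2=\dots=\xi_k=0\}$. We identify $u$ with $\xi=Ru$, so that $\dot u=-Su$ corresponds to $G_0(\xi)=\ell\cdot R^{-1}\xi$.

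\medskip\noindent
\textbf{Step 1: embedding.} Being an embedding is an open condition. By (T), after changing $X$ by less than $\eta/2$ in $C^1$, we may assume that $X$ and some $y$ are smooth and that $(y,Xy,\dots,X^{k-1}y)$ embeds $M$ in $\R^k$. Identify $M$ with its image.

If $X$ has no zeros, we keep this property. Then $Xy,\dots,X^{2d}y$ are independent linear functions of the jet of $y$ at each point. Since $2d>d$, a further small change of $y$ leaves them without a common zero, and $M$ misses the axis.

Extend $X^ky$ to a smooth function $G_1$ on $\R^k$. Then $Y_{G_1}$ is tangent to $M$ and equals $X$ there.

\medskip\noindent
\textbf{Step 2: making $M$ attract.} We adapt the Gramian feedback of linear control theory \cite{kleinman}. For $z\in M$ and $p\in\nu_z=(T_zM)^\perp$, let $p(t)$ solve the adjoint variational equation along the orbit $z(t)$:
\[
\dot p=-(0,p_1,\dots,p_{k-1})-p_k\nabla G_1(z(t)),\qquad p(0)=p .
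\]
Because $TM$ is invariant, $p(t)\in\nu_{z(t)}$. If $p_k$ vanishes on $[0,1]$, then so do $p_{k-1},\dots,p_1$ in turn. Hence, for any $\Lambda>0$,
\[
W_z(p)=\int_0^1\exp(-2\Lambda t)\,p_k(t)^2\,dt
\]
is a positive definite quadratic form on $\nu_z$, smooth in $z$. Along a solution,
\[
\frac{d}{dt}W_{z(t)}(p(t))=2\Lambda W-p_k(t)^2+\exp(-2\Lambda)\,p_k(t+1)^2\ \ge\ 2\Lambda W-p_k(t)^2 .
\]
Using the associated bilinear form, define $q(z)\in\nu_z$ by $W_z(q(z),p)=p_k/2$ for all $p\in\nu_z$. Let $\pi$ be the nearest-point projection onto $M$, and near $M$ put
\[
G_2(\xi)=G_1(\xi)-q(\pi\xi)\cdot(\xi-\pi\xi).
\]
On $M$ we have $G_2=G_1$ and $\nabla G_2=\nabla G_1-q$. The adjoint equation for $G_2$ thus has the extra term $p_kq$, which adds $2p_kW(q,p)=p_k^2$ to the derivative of $W$. So $\dot W\ge2\Lambda W$. By duality, the linearized flow of $Y_{G_2}$ contracts $\R^k/TM$ at rate at least $\Lambda$. The flow on $M$ does not depend on $\Lambda$, so for large $\Lambda$ the hypothesis of (N) holds.

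\medskip\noindent
\textbf{Step 3: steering two curves.} Let $v_1\in T$ be a unit eigenvector of $S$ for $\sigma_1$. We construct two curves $\xi^\pm=(y_\pm,\dot y_\pm,\dots,y_\pm^{(k-1)})$, defined for all $t\in\R$.
\begin{itemize}
\item For $t\le0$ they are the rays $u=\pm K_0\exp(-\sigma_1t)v_1$, with $K_0$ large. These are trajectories of $Y_{G_0}$, and they miss the axis because $\xi_2=-\sigma_1\xi_1\neq0$ on them.
\item For $t\ge1$ they are two disjoint forward orbits of $Y_{G_2}$ that lie off $M$, stay close to $M$ and converge to it.
\item On $[0,1]$ we interpolate the functions $y_\pm$ smoothly.
\end{itemize}
A double point imposes $k\ge3$ conditions on two time parameters. Meeting $M$ imposes $d+1\ge2$ conditions on one parameter, and meeting the axis imposes $k-1\ge2$. By multijet transversality, after perturbations of $y_\pm$ supported in $[0,1]$, the curves are injective and disjoint, and miss $M$ and the axis for $0<t<1$. Their velocities never vanish, and their ends tend to infinity and to $M$. They are therefore embedded and closed in $\R^k\setminus M$. If $X$ has no zeros, they miss the axis altogether.

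A partition of unity now gives a smooth $G$ with these properties:
\begin{itemize}
\item $G=G_2$ near $M$, and $G(\xi^\pm(t))=y_\pm^{(k)}(t)$ for all $t$;
\item $G=G_0$ outside a compact set and, if $X$ has no zeros, near the axis.
\end{itemize}
Both curves are trajectories of $Y_G$, so $\pm Kv_1$ lie in the basin of $M$ for every $K\ge K_0$. Apply Proposition~\ref{prop:fb} to the compactly supported function $h=(G-G_0)\circ R$. By Lemma~\ref{lem:comp}, the limit $Y$ in \eqref{eq:limit} is $Y_G$. We show that $\mathcal G_j$ satisfies (a)--(c) for all large $j$.

\medskip\noindent
\textbf{Step 4: part (a).} By (N), the field $Y_j$ has an invariant manifold $M_j$ that attracts a fixed neighborhood of $M$ exponentially. The embeddings $\iota_j=(\pi|_{M_j})^{-1}$ converge in $C^1$ to the inclusion of $M$. The pulled-back field is $z\mapsto D\pi(\iota_jz)\,Y_j(\iota_jz)$, which converges to $X$ in $C^1$.

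\medskip\noindent
\textbf{Step 5: part (b).} Write $u=av_1+u^\perp$ with $u^\perp\perp v_1$, and consider the cone $\mathcal K=\{|u^\perp|\le|a|\}$. Fix $0<\kappa<\min\{\sigma_1,(\sigma_2-\sigma_1)/3\}$. We have $Q(\one+v)=P+O(|v|)$. By Proposition~\ref{prop:fb}(ii), there are therefore $\varepsilon>0$ and $K\ge K_0$, with $h=0$ on $\{|u|\ge K\}$, such that for large $j$
\begin{equation}\label{eq:far}
|Y_j(u)+Su|\le\kappa|u|\qquad\text{whenever }K\le|u|\le\varepsilon/\delta_j .
\end{equation}
In this region $|u|$ decreases at an exponential rate between $\sigma_1-\kappa$ and $\sigma_k+\kappa$. No trajectory leaves $\mathcal K$ there, because on its boundary
\[
\frac{d}{dt}\big(|a|-|u^\perp|\big)\ge(\sigma_2-\sigma_1)|a|-2\sqrt2\,\kappa|a|>0 .
\]

Next we pass to the scale of the whole simplex, $v=\delta_ju=\mu-\one$. By (ii), $\delta_j\hat F^j\to-Ev$ uniformly on $\cU$. Where $\mu_i=0$, we have $(-PEv)_i\ge2\min e_i-\max e_i>0$. So for large $j$ the projection dynamics are $\dot\mu=PF$ on all of $\cU$. For both dynamics the rescaled fields thus converge uniformly to the smooth field
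\begin{equation}\label{eq:macro}
\dot v=-Q(\one+v)Ev .
\end{equation}
Every interior trajectory of \eqref{eq:macro} tends to $0$. For projection the equation is $\dot v=-Sv$. For the replicator, $-\sum_i\log\mu_i$ has derivative $-v\cdot Ev$. In both cases the linearization at $0$ is $-S$.

By (L), from almost every initial state the solution of \eqref{eq:macro} reaches the interior of $\mathcal K\cap\{|v|<\varepsilon\}$ at some finite time. Fix such a state. By continuous dependence, its trajectory in $\mathcal G_j$ is in the same set at that time for large $j$, with $|u|$ of order $1/\delta_j$. By \eqref{eq:far} it then stays in $\mathcal K$ until $|u|=K$, and this takes a time that tends to infinity with $j$.

Shift time so that $|u_j(0)|=K$. The curves $u_j$ are bounded on compact subintervals of $(-\infty,0]$. Any subsequential limit solves $\dot u=-Su$ and stays in $\mathcal K$ for all $t\le0$. Backwards in time $u^\perp$ grows at rate at least $\sigma_2$, while $a$ grows at rate $\sigma_1$. Hence $u^\perp=0$, and $u_j(0)$ approaches the set $\{\pm Kv_1\}$.

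By Step 3 and (N), fixed neighborhoods of these two points lie in the basin of $M_j$ for large $j$. So almost every initial state lies in that basin for all large $j$. Dominated convergence gives (b).

\medskip\noindent
\textbf{Step 6: part (c).} An equilibrium satisfies $(\mu-\one)\cdot F\ge0$, that is, $u\cdot\hat F^j(u)\ge0$. By (ii), $|u|$ is then bounded independently of $j$. For large $j$ the equilibria are thus interior, and they are exactly the zeros of $P\hat F^j$ in a fixed ball.

If $X$ has no zeros, then $Y(u)=-Su$ near the axis. So $0$ is the only zero of $Y$, it has Jacobian $-S$, and it is not on $M$. By $C^1$ convergence, $P\hat F^j$ has exactly one zero in the ball, and this zero tends to $0$. The Jacobians of both dynamics there tend to $-S$, so it is asymptotically stable.\qed

\section{Proof of Theorem \ref{thm:queue}}\label{app:queue}

\textbf{The games.} Let $a\in T$, and let $\varphi_1,\dots,\varphi_n$ be smooth increasing functions that equal the identity outside a compact set. We use profiles as in Appendix~\ref{app:fb}. Action $i$ has a private resource with profile $\one_i$ and delay $\delta+\delta^2\varphi_i((y-1)/\delta)$, which is nonnegative for small $\delta$. The shared queue has profile $\gamma=\one+\delta na$ and capacity $n$. The base times are $t_i=\tau^0_i(1-\delta-\gamma_i/2)>0$.

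Put $\mu=\one+\delta u$. We look for a solution of \eqref{eq:model} in which the queue is tight, $w=1/2+\delta^2\omega$ and $\tau_i=\tau_i^0(1+\delta^2s_i)$. With $\rho_i=s_i(1+\delta u_i)/(1+\delta^2s_i)$ we have $z=\one+\delta u-\delta^2\rho$, and the equations become
\[
s_i=\varphi_i(u_i-\delta\rho_i)+\gamma_i\omega,\qquad \gamma\cdot\rho=n\,a\cdot u .
\]
At $\delta=0$ this is a nonsingular linear system for $(s,\omega)$. Its solution has $s=P\varphi(u)+(a\cdot u)\one$, where $\varphi(u)=(\varphi_i(u_i))_i$. The implicit function theorem gives a solution with $w>0$ for small $\delta$, and by Lemma~\ref{lem:model} it is the only one. As in \eqref{eq:limit}, now with the time $\delta t$, both dynamics converge in $C^1$ on compact sets to
\begin{equation}\label{eq:oneq}
\dot u=-S\varphi(u)+(a\cdot u)B .
\end{equation}

\medskip\noindent
\textbf{Choice of $a$ and $\varphi$.} We may cut off $g$ so that it has compact support. Let $v=R^{-1}\one_1$. Lemma~\ref{lem:comp} gives $R(-Sv)=(\ell\cdot v)\one_k$. As $Sv\ne0$, we have $\ell\cdot v\neq0$, so $\ell_iv_i\ne0$ for some $i$. By the same lemma applied to $u=P\one_i$, the vector $q=-RS\one_i$ has last coordinate $q_k=\ell_i$.

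For small $\varepsilon>0$ let $\varphi_i(s)=s+\varepsilon^kg(s/v_i)/\ell_i$, and let the other $\varphi_j$ be the identity. Choose $a\in T$ so that
\[
(a+\ell)\cdot u=\sum_{j=1}^{k-1}\kappa_j\,\varepsilon^{k-j}(Ru)_{j+1}.
\]
In the coordinates $\zeta_j=\varepsilon^{1-j}(Ru)_j$, with time multiplied by $\varepsilon$, equation \eqref{eq:oneq} becomes
\[
\dot\zeta_j=\zeta_{j+1}+\varepsilon^{k-j}\,\frac{q_j}{\ell_i}\,g(u_i/v_i)\quad(j<k),\qquad
\dot\zeta_k=\sum_{j=1}^{k-1}\kappa_j\zeta_{j+1}+g(u_i/v_i).
\]
Here $u_i/v_i$ is $\zeta_1$ plus a linear form in $\zeta$ of norm $O(\varepsilon)$. So this system converges to \eqref{eq:lure} in $C^1$ on compact sets. A diagonal sequence in $(\varepsilon,\delta)$ and the cutoff proves the first claim.

\medskip\noindent
\textbf{The horseshoe.} Take $k=3$ and the Michelson equation $y'''=c^2-y^2/2-y'$. Wilczak \cite{wilczak} proved that for some $c>0$ it has homoclinic orbits to its rest points $y=\pm c\sqrt2$. The eigenvalues there solve $\lambda^3+\lambda\pm c\sqrt2=0$. They consist of a real $\lambda_0\neq0$ and a nonreal pair with real part $-\lambda_0/2$. Shilnikov's theorem \cite{shilnikov} states that a homoclinic orbit to a saddle-focus, whose nonreal pair is closer to the imaginary axis than its real eigenvalue, has a suspended hyperbolic horseshoe in every neighborhood. Such a horseshoe persists under $C^1$-small perturbations, so it occurs in the approximating games.\qed

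\section{Proof of Proposition \ref{prop:poa}}\label{app:poa}

\textbf{Upper bound.} Let $(x^*,\tau^*)$ solve \eqref{eq:model} for a distribution of mass at most $m$. For any $\mu\in\cU$, monotonicity of $\partial\cC$ gives
\[
\tau\cdot x^*\le\tau\cdot x+\tau^*\cdot x^*-\tau^*\cdot x\le2m .
\]
Here $F_i=r_i/(\exp(\beta\tau_i)-1)$, so $\beta F_i\le r_i/\tau_i\le\chi\beta F_i$. In particular $\mathrm{SW}\ge\beta m\bar F$.

Write $\langle\cdot\rangle$ for the average over $[0,\theta]$. Along a replicator trajectory, $\frac{d}{dt}\log\mu_i=F_i-\bar F$ and $\mu_i\le m$. Hence $\langle F_i\rangle\le\langle\bar F\rangle+o(1)$ for every $i$. The same inequality holds for a constant path at an equilibrium. By Jensen's inequality, $r_i/\langle\tau_i\rangle\le\langle r_i/\tau_i\rangle\le\chi\beta\langle F_i\rangle$. Therefore
\[
r\cdot x^*\le\chi\beta\big(\langle\bar F\rangle+o(1)\big)\langle\tau\cdot x^*\rangle\le2\chi\langle\mathrm{SW}\rangle+o(1).
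\]

\medskip\noindent
\textbf{Lower bound.} Given $\chi>1$, choose $s>0$ with $\exp(\beta s)-1=\chi\beta s$, and let $0<\varepsilon<\min\{1,s\}$. Take $m=1$, three actions with base times $(\varepsilon^2,\varepsilon s,s)$, and one fluid queue with capacity $1$ and usage $(\varepsilon,s,0)$. Then
\[
\tau=(\varepsilon y,\ sy,\ s),\qquad y=\max\{\varepsilon,\mu_1+\mu_2\},
\]
so the characteristic number is $\chi$. Let $r_1=\exp(\beta\varepsilon)-1$ and $r_2=r_3=\chi\beta s$.

At $\mu=(1,0,0)$ all payoffs equal $1$. This state is therefore an equilibrium, with welfare $(\exp(\beta\varepsilon)-1)/\varepsilon$. The state $(0,\varepsilon,1-\varepsilon)$ has welfare $(2-\varepsilon)\chi\beta$. The ratio tends to $2\chi$ as $\varepsilon\to0$.\qed

\end{document}
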